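# Dual Averaging with Nearly Optimal Memory for Every Convex Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularized dual averaging method produces structured iterates, such as sparse vectors, but computes them from a dense average of past subgradients. We ask how much of this average has to be remembered, and answer the question for every closed convex regularizer on a bounded Euclidean domain. The answer is governed by the metric entropy of the set of *possible solutions*, meaning the points that minimize the regularizer plus some $G$-Lipschitz convex loss. We give a deterministic method with $O(\sqrt T)$ regret whose entire state consists of $O(\log^3 T)$ approximate solutions and as many short scalars. Conversely, any method with this regret must be able to store one approximate solution. The two bounds agree up to powers of $\log T$, in the memory and in the accuracy, and an arbitrarily small relative change of $G$. For stochastic learning, the characterization holds with the Lipschitz constant of the expected loss, and the noise level affects the memory only logarithmically.

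**Keywords:** online optimization, stochastic learning, dual averaging methods, memory complexity, metric entropy

## 1. Introduction

One purpose of regularization is to obtain a model that is cheap to store. An online algorithm, however, may need much more memory than the model it returns. The regularized dual averaging (RDA) method of Xiao (2010) is a good example. With $\ell_1$-regularization, it thresholds the average of all past subgradients. The result is sparse, yet every coordinate of the average is kept, because any of them may later cross the threshold.

In this paper, we show that almost all of this extra memory can be saved, whatever the regularizer. We assume no separability, symmetry, homogeneity or nondegeneracy. We begin by describing the memory model and the results.

### 1.1 Regularized Online Optimization with Limited Memory

Let $\Psi$ be a known closed proper convex function whose domain lies in the Euclidean ball of radius $D$ about the origin. In round $t=1,\ldots,T$, an algorithm chooses $w_t$. It then receives the value and a subgradient $g_t$ of an unknown $G$-Lipschitz convex function $f_t$ at $w_t$. Its regret against $u\in\operatorname{dom}\Psi$ is

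$$R_t(u)=\sum_{\tau=1}^t\big(f_\tau(w_\tau)+\Psi(w_\tau)-f_\tau(u)-\Psi(u)\big).$$

The RDA method attains $R_T(u)=O(GD\sqrt T)$, and we take this standard rate as the target.

We measure memory as Woodworth and Srebro (2019) do. An algorithm has *$M$ bits of memory* if its state between rounds lies in $\{0,1\}^M$. The point $w_t$ is a function of $t$ and the state. The next state is a function of $t$, the state and the oracle's answer. These functions may depend on $\Psi,G,D,T$, and the time and workspace needed to evaluate them are not counted. In a randomized algorithm, they may also read a common random string, which is not counted either.

The central object is the set

$$\mathcal S_G=\{w \mid \partial\Psi(w)\text{ contains a vector of norm at most }G\}. \tag{1}$$

A point belongs to $\mathcal S_G$ exactly when it minimizes $f+\Psi$ for some $G$-Lipschitz convex $f$. This set is usually nonconvex, and it can be very small while spanning the whole space. Let $H(G,\varepsilon)$ be the binary logarithm of the size of a smallest $\varepsilon$-net of $\mathcal S_G$ with centers in $\mathcal S_G$. Thus $H(G,\varepsilon)$ is the number of bits needed to write down a solution to accuracy $\varepsilon$.

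Fix any $a\in(0,1)$. We show that the least memory $M^\star$ needed for regret $O(GD\sqrt T)$ satisfies

$$H\Big((1-a)G,\ \frac{CD}{\sqrt T}\Big)-1\ \le\ M^\star\ \le\ C\log^3T\left(H\Big((1+a)G,\ \frac{D}{C\sqrt T\log^2T}\Big)+\log T\right), \tag{2}$$

where $T\ge2$ and $C$ depends only on $a$. The regularizer and the dimension enter only through $H$. The lower bound is a packing argument, and the upper bound is our main result.

### 1.2 Regularized Stochastic Learning

In stochastic learning, the goal is to minimize $\phi=\varphi+\Psi$, where $\varphi(w)=\mathbf E_z f(w,z)$. A sampled subgradient may be far longer than any subgradient of $\varphi$. Applying (2) directly would then require memory for many points that cannot be solutions. We show that the Lipschitz constant of $\varphi$ is the relevant one. Achieving this costs a logarithmic factor in the noise term of the sample size.

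### 1.3 Outline of Contents

Section 2 presents the compressed dual averaging method. Section 3 gives its regret and memory bounds, the lower bound, and examples. Section 4 treats stochastic learning. Section 5 discusses earlier work and explains why forward-backward splitting does not yield (2). Section 6 describes the limits of the results. The longer proofs are in Appendices A–C.

### 1.4 Notations and Generalities

We work in a finite-dimensional Euclidean space $\mathcal E$ with norm $\|\cdot\|$. Constants in $O(\cdot)$ are absolute unless stated otherwise. Given $a\in(0,1]$ and $T\ge1$, put

$$L=\lfloor\log_2T\rfloor+1,\qquad b=\frac{aG}{3},\qquad \delta=\frac{b}{8L},\qquad \varepsilon_T=\frac{D}{1024L^2\sqrt T},\qquad \eta=\frac{GD}{4L\sqrt T}.$$

We abbreviate $\mathcal S=\mathcal S_{G+3b}=\mathcal S_{(1+a)G}$ and $H=H((1+a)G,\varepsilon_T)$.

An *anchor* is a pair $(v,\xi)$ with $\xi\in\partial\Psi(v)$ and $\|\xi\|\le G+2b$. Its *gap function* is the Bregman divergence

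$$B(u)=\Psi(u)-\Psi(v)-\langle\xi,u-v\rangle .$$

This function is convex and nonnegative, and it vanishes at $v\in\mathcal S$.

## 2. Compressed Dual Averaging Method

A dual average serves only to compare candidate solutions with the current one. A candidate that is already far behind need not be evaluated precisely. The next lemma provides a short code whose error at each candidate is proportional to that candidate's gap.

**Lemma 1** *There is a finite set $\mathcal C\subset\mathcal E$, depending only on $\Psi,G,D,a,T$, with*

$$\log_2|\mathcal C|=O\big(a^{-2}L^2(H+\log(2T/a))\big),$$

*that has the following property. For every anchor $(v,\xi)$ with gap function $B$, and every $y$ with $\|y\|\le2G$, some $\hat y\in\mathcal C$ satisfies $\|\hat y\|\le\|y\|+2\delta$ and*

$$|\langle\hat y-y,u-v\rangle|\le\frac{B(u)}{2L}+\eta,\qquad\forall u\in\mathcal S. \tag{3}$$

The lemma is proved in Appendix A. Each codeword is a linear combination of $O(L^2/a^2)$ points from a net of $\mathcal S$. The choice of codeword depends on the anchor, but the set $\mathcal C$ does not. This matters because $\xi$ may itself be too large to store.

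---

**Algorithm 1** Compressed dual averaging method

**input:** the codebook $\mathcal C$, and the sequence $\beta_t=\min\{G\sqrt t/D,\ bt/(2D)\}$.

**initialize:** arbitrary codewords $c_0,\ldots,c_{L-1}$, with weights $\omega_0=\cdots=\omega_{L-1}=0$.

**for** $t=1,\ldots,T$ **do**

1. Let $s_{t-1}=\sum_i\omega_ic_i$ and $A_t=1+\sum_i\omega_i$. Play
$$w_t=\arg\min_w\Big\{\langle s_{t-1},w\rangle+A_t\Psi(w)+\frac{\beta_t}{2}\|w\|^2\Big\}.$$

2. Receive $g_t$, and compute the anchor
$$v_t=\arg\min_w\Big\{\langle s_{t-1}+g_t,w\rangle+A_t\Psi(w)+\frac{\beta_t}{2}\|w\|^2\Big\},\qquad \xi_t=-\frac{s_{t-1}+g_t+\beta_tv_t}{A_t}.$$

3. Let $2^j$ be the largest power of two dividing $t$, and merge:
$$\mu_t=1+\sum_{i<j}\omega_i,\qquad y_t=\frac1{\mu_t}\Big(g_t+\sum_{i<j}\omega_ic_i\Big).$$
Obtain $\hat y_t$ from Lemma 1 with the anchor $(v_t,\xi_t)$. Set $c_j=\hat y_t$, $\omega_j=\mu_t$, and $\omega_i=0$ for $i<j$.

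4. Multiply all weights by $q_t=1-\mu_t/(2LA_t)$.

**end for**

---

Step 1 is a dual averaging step with a weighted, approximate sum of subgradients. Step 3 organizes that sum like a binary counter, so each subgradient takes part in at most $L$ compressions.

Step 4 pays for the compression. The error (3) can increase a comparator's gap by a small fraction of itself, and discounting the accumulated objective by the same fraction cancels the increase. We will see that all the discounts together remove at most half of the total weight.

The weights depend only on the round number, so the state consists of the $L$ codewords. Appendix B verifies that Lemma 1 applies at every step.

## 3. Regret and Memory Bounds for Online Optimization

We state the guarantee for linearized losses, since this form is used again in Section 4.

**Theorem 2** *Run Algorithm 1 on any vectors $g_t$ with $\|g_t\|\le G$, possibly chosen adaptively. Then:*

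*(a) For all $t\le T$ and $u\in\operatorname{dom}\Psi$,*

$$\sum_{\tau=1}^t\big(\langle g_\tau,w_\tau-u\rangle+\Psi(w_\tau)-\Psi(u)\big)\le3GD\Big(\sqrt t+\frac{1+\ln t}{a}\Big). \tag{4}$$

*In particular, the right-hand side bounds $R_t(u)$ when $g_\tau\in\partial f_\tau(w_\tau)$.*

*(b) Every iterate lies in $\mathcal S_{(1+a)G}$.*

*(c) The number of bits of memory is*

$$O\Big(a^{-2}L^3\big(H((1+a)G,\varepsilon_T)+\log(2T/a)\big)\Big). \tag{5}$$

The proof is in Appendix B. The leading term of (4) does not depend on $a$. One may therefore let $a$ tend to zero like $1/\log T$, at the price of two more logarithms in (5).

### 3.1 A Matching Lower Bound

The next result adapts the packing argument that Woodworth and Srebro (2019) gave for the ball. It holds even when the loss never changes.

**Theorem 3** *Let $a\in(0,1)$ and $r>0$. Suppose that a possibly randomized algorithm with $M$ bits of memory satisfies*

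$$\frac1T\sum_{t=1}^T\mathbf E\,(f+\Psi)(w_t)-\min_w\,(f+\Psi)(w)\le r$$

*whenever all the losses equal one $G$-Lipschitz convex function $f$. Then*

$$M\ge H\Big((1-a)G,\frac{4r}{aG}\Big)-1 .$$

*The same conclusion holds if a single output, computed from the final state, has expected error at most $r$.*

**Proof** Put $\varepsilon=4r/(aG)$. Let $u_1,\ldots,u_N$ be a maximal subset of $\mathcal S_{(1-a)G}$ with pairwise distances greater than $\varepsilon$. It is an $\varepsilon$-net, so $\log_2N\ge H((1-a)G,\varepsilon)$. Choose $\xi_i\in\partial\Psi(u_i)$ with $\|\xi_i\|\le(1-a)G$, and define

$$f^{(i)}(w)=-\langle\xi_i,w\rangle+aG\|w-u_i\|.$$

This function is $G$-Lipschitz. The sum $f^{(i)}+\Psi$ is minimized at $u_i$, and its excess at $w$ is at least $aG\|w-u_i\|$.

Draw $i$ uniformly. For a fixed round and a fixed random string, the algorithm can produce at most $2^M$ points. Each of them is within $\varepsilon/2$ of at most one of $u_1,\ldots,u_N$. Therefore

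$$r\ge\frac{aG\varepsilon}{2}\Big(1-\frac{2^M}{N}\Big)=2r\Big(1-\frac{2^M}N\Big),$$

which gives $2^M\ge N/2$. ■

Since $1+\ln T\le2\sqrt T$, the two theorems give the precise form of (2).

**Corollary 4** *Let $a\in(0,1)$, and let $M^\star$ be the least memory with which expected regret $9GD\sqrt T/a$ can be guaranteed. Then $M^\star$ is at most the quantity in (5), and*

$$M^\star\ge H\Big((1-a)G,\frac{36D}{a^2\sqrt T}\Big)-1.$$

### 3.2 Examples

To apply these results, one only has to examine the set (1). Each regularizer below is restricted to the ball of radius $D$, and $\varepsilon\le D/2$.

- *$\ell_1$-norm and nuclear norm.* For $\Psi(w)=\lambda\|w\|_1$ on $\mathbf R^n$, the shortest subgradient at $w$ is $\lambda\operatorname{sgn}(w)$. Thus $\mathcal S_G$ consists of the vectors in the ball with at most $k=\lfloor G^2/\lambda^2\rfloor$ nonzeros, and $H(G,\varepsilon)=O(k\log(nD/\varepsilon))$. For the nuclear norm of $n_1\times n_2$ matrices, rank replaces sparsity and $H(G,\varepsilon)=O(k(n_1+n_2)\log(D/\varepsilon))$.

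- *Total variation in three or more dimensions.* Let $w$ be indexed by $n$ sites of $\mathbf Z^d$, $d\ge3$, and extended by zero. Let $\Psi(w)=\lambda\sum_{i\sim j}|w^{(i)}-w^{(j)}|$. Lowering $w$ uniformly on $P=\{i\mid w^{(i)}>0\}$ decreases $\Psi$ at rate $\lambda|\partial P|$, where $\partial P$ is the edge boundary. So $w\in\mathcal S_G$ implies $\lambda|\partial P|\le G|P|^{1/2}$. The isoperimetric inequality $|\partial P|\ge2d|P|^{1-1/d}$ (Loomis and Whitney, 1949) then gives
$$|P|\le k:=\big(G/(2d\lambda)\big)^{2d/(d-2)}.$$
The negative entries obey the same bound. Hence $H(G,\varepsilon)=O(k\log(nD/\varepsilon))$, and the memory is logarithmic in the number of sites.

- *Bridge regularization.* Let $\Psi(w)=\lambda\sum_i|w^{(i)}|^p$ with $1<p<2$. Then
$$\mathcal S_G=\Big\{w\ \Big|\ \|w\|\le D,\ \sum_i|w^{(i)}|^{2p-2}\le\big(G/(\lambda p)\big)^2\Big\}.$$
This set lies between two multiples of the unit $\ell_{2p-2}$ ball. For $0<s<2$ and $\log n\le m\le n$, the least radius of $2^m$ Euclidean balls covering the unit $\ell_s$ ball is of order $(\log(1+n/m)/m)^{1/s-1/2}$ (Schütt, 1984; see Kühn, 2001, for $s<1$). Fix $p,\lambda,G,D,a$, and let $n$ be at least a sufficiently large power of $T$. Corollary 4 shows that the optimal memory is
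$$T^{(p-1)/(2-p)}\log n$$
up to powers of $\log T$. The solutions here are generally dense, and every positive exponent of $T$ occurs as $p$ varies.

## 4. Convergence Rates for Stochastic Learning

Assume that the expected loss $\varphi$ is convex and $G$-Lipschitz on $\mathcal E$. A query at $w$ draws a fresh sample $z$ and returns $g(w,z)$, where

$$\varphi'(w):=\mathbf E_z\,g(w,z)\in\partial\varphi(w),\qquad\|g(w,z)-\varphi'(w)\|\le Q. \tag{6}$$

Let $\phi^\star$ be the minimum of $\phi=\varphi+\Psi$. Theorem 2 applies with $G+Q$ in place of $G$. However, $\mathcal S_{G+Q}$ can be the entire domain even when $\mathcal S_G$ is small. The following theorem avoids this loss.

**Theorem 5** *Assume (6). Let $a\in(0,1]$, $T\ge1$ and $\Lambda=\log_2\big(2T(1+Q/G)/a\big)$. There is a randomized algorithm whose output $\hat w$ satisfies*

$$\mathbf E\,\phi(\hat w)-\phi^\star=O\Big(\frac{GD}{a\sqrt T}\Big),$$

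*and which uses*

$$O\Big(T\Big(1+\frac{\Lambda Q^2}{a^2G^2}\Big)\Big)\ \text{ samples and }\ O\Big(a^{-4}\Lambda^3\big(H((1+a)G,\varepsilon_T)+\Lambda\big)\Big)\ \text{ bits of memory.}$$

The proof is in Appendix C. For fixed $a$, error $r\le GD$ is reached with $O((G^2+\Lambda Q^2)D^2/r^2)$ samples, which is the usual number apart from $\Lambda$. Theorem 3 uses only exact subgradients, so it applies for every $Q$. It matches the memory of Theorem 5 in the sense of (2), with $\Lambda$ in place of $\log T$.

## 5. Related Work

The closest earlier result is that of Woodworth and Srebro (2019). For a fixed loss on a ball in $\mathbf R^n$, they show that discretized gradient descent uses the optimal $\Theta(n\log(1/\varepsilon))$ bits. In that case the possible solutions fill the domain. Subsequent work studies the additional memory needed to approach the query complexity of cutting-plane methods (Marsden et al., 2022; Menart et al., 2026).

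For particular regularizers, saving memory is a long-standing goal. It motivates the truncated gradient method of Langford et al. (2009). Steinhardt and Duchi (2015) combine dual averaging with a Count-Sketch for sparse linear regression, under assumptions on the design. Tai et al. (2018) sketch linear classifiers and recover each weight to error $\varepsilon\|w^\star\|_1$, in space polynomial in $1/\varepsilon$. For matrix problems, Zhang et al. (2015) bound the storage in terms of the ranks of the iterates, and leave those ranks unbounded. Yurtsever et al. (2017) sketch the matrix variable while keeping a vector of measurements. Lee and Wright (2012) show that RDA identifies the optimal manifold under nondegeneracy. We know of no earlier characterization of memory for general regularizers.

One could also regard a net of $\mathcal S$ as $2^H$ experts. With memory polynomial in $H$, the nearly optimal expert algorithm of Peng and Rubinstein (2023) has a regret bound exponential in $H$. The bound (4) does not depend on $H$.

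Our proofs borrow several techniques:

- The binary counter is the merge-and-reduce scheme of Bentley and Saxe (1980).
- Lemma 1 uses an energy-increment argument in the style of Frieze and Kannan (1999), Maurey's sampling argument (Pisier, 1981), and the perturbed minimization of Ekeland (1974).
- Its iteration over scales resembles arguments for the duality of metric entropy (Artstein et al., 2004).

The new ingredients are the midpoint lemma (Lemma 7) and the use of discounting to absorb errors proportional to the gap.

A natural alternative is the FOBOS method (Duchi and Singer, 2009), whose state is just its iterate:

$$x_t=\arg\min_x\Big\{\langle g_t,x\rangle+\Psi(x)+\frac1{2\alpha}\|x-x_{t-1}\|^2\Big\},\qquad x_0\in\operatorname{Arg\,min}\Psi .$$

This iterate can leave the set of possible solutions. The next result bounds how far, using suffix averages as in Shamir and Zhang (2013).

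**Proposition 6** *If $\|g_t\|\le G$ for all $t$, then $x_t\in\mathcal S_{G\sqrt{1+\ln t}}$ for all $t\ge1$.*

**Proof** Put $z_\tau=(x_{\tau-1}-x_\tau)/\alpha$ and $\xi_\tau=z_\tau-g_\tau\in\partial\Psi(x_\tau)$, with $\xi_0=0$. For $0\le s<t$, convexity gives

$$\sum_{\tau=s+1}^t\langle\xi_\tau,z_\tau\rangle\le\frac{\Psi(x_s)-\Psi(x_t)}{\alpha}\le\sum_{\tau=s+1}^t\langle\xi_s,z_\tau\rangle .$$

We have $2\langle\xi_\tau,z_\tau\rangle=\|\xi_\tau\|^2+\|z_\tau\|^2-\|g_\tau\|^2$ and $2\langle\xi_s,z_\tau\rangle\le\|\xi_s\|^2+\|z_\tau\|^2$. Let $e_m$ be the mean of $\|\xi_\tau\|^2$ over $t-m<\tau\le t$. The display then yields $e_m\le\|\xi_{t-m}\|^2+G^2$. Hence $e_t\le G^2$, and $e_m\le e_{m+1}+G^2/(m+1)$ for $m<t$. Summing gives $\|\xi_t\|^2=e_1\le G^2(1+\ln t)$. ■

The growing factor is necessary, and its cost in memory can be arbitrarily large. On the ball of radius $D$ in $\mathbf R^J\times\mathbf R^n$, let $\Psi(x,z)=\sum_jx^{(j)}$ if $\|z\|\le\min_jx^{(j)}$, and $+\infty$ otherwise. At a point with $z\ne0$, the feasible direction $-(1,\ldots,1,z/\|z\|)$ shows that every subgradient has norm at least $J/\sqrt{J+1}$. For $G=2$ and $J\ge20$, it follows that $\mathcal S_{2G}\subset\mathbf R^J\times\{0\}$. So the memory of Algorithm 1 is bounded independently of $n$.

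Now run FOBOS with $\alpha\le2^{-J-1}D$. For $j=1,\ldots,J$, spend $2^{J-j+1}$ rounds on the gradient with entry $-2$ in coordinate $x^{(j)}$ and zeros elsewhere. That coordinate rises by $\alpha$ in each round of its phase and falls by $\alpha$ in each later round. At the end, every $x^{(j)}$ equals $2\alpha$. One more gradient $(0,g)$ with $\|g\|\le1$ leads to $(\alpha,\ldots,\alpha,-\alpha g)$. Thus, within $2^{J+1}$ rounds, the state of FOBOS ranges over an $n$-dimensional ball.

## 6. Discussions and Extensions

Our results concern the information carried between rounds. The proof of Lemma 1 searches a net of $\mathcal S$, and we make no claim that it runs in polynomial time. It would be useful to know when a proximal oracle is enough to find the codewords efficiently.

Some slack in $G$ is unavoidable in (2). For $\Psi(w)=\lambda\|w\|$ on a ball, $\mathcal S_G=\{0\}$ when $G<\lambda$, while $\mathcal S_\lambda$ is the whole ball. At $G=\lambda$, always playing zero still gives nonpositive regret and needs no memory. We do not know the best power of $\log T$ in (5).

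Finally, the RDA method is defined for arbitrary norms. Lemma 1 uses Euclidean geometry, and we leave open whether (2) extends to every norm.

## Appendix A. Construction of the Codebook

Here we prove Lemma 1. Write $\varepsilon=\varepsilon_T$ and $\nu=\lceil2\log_2(D/\varepsilon)\rceil$. Then

$$D2^{-\nu/2}\le\varepsilon,\qquad \nu+1\le22+L+4\log_2L\le23L. \tag{7}$$

### A.1 Functions That Nearly Preserve Midpoints

Although $\mathcal S$ need not be convex, a midpoint of two of its points can be moved back into it. The distance moved is paid for by a decrease of the gap function. This lets us pass from a condition on triples of points to one on arbitrary convex combinations.

**Lemma 7** *Let $(v,\xi)$ be an anchor with gap function $B$, and let $\sigma,\zeta\ge0$. Suppose $\chi:\mathcal S\to\mathbf R$ satisfies*

$$\Big|\chi(u)-\frac{\chi(u')+\chi(u'')}2\Big|\le\sigma\Big\|u-\frac{u'+u''}2\Big\|+\zeta,\qquad\forall u,u',u''\in\mathcal S. \tag{8}$$

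*Then there is $e\in\mathcal E$ with $\|e\|\le\sigma$ such that*

$$|\chi(u)-\chi(v)-\langle e,u-v\rangle|\le\frac{2\sigma}{b}B(u)+(2\nu+1)\zeta+2\sigma\varepsilon,\qquad\forall u\in\mathcal S.$$

**Proof** For $x\in\operatorname{dom}\Psi$, let $\pi(x)$ be a minimizer of $B(u)+b\|u-x\|$ over $u$. One exists because $B$ is closed and has a bounded domain. The optimality condition gives a subgradient of $\Psi$ at $\pi(x)$ within distance $b$ of $\xi$, so $\pi(x)\in\mathcal S$. Comparison with $u=x$ gives

$$b\|\pi(x)-x\|\le B(x)-B(\pi(x)). \tag{9}$$

Let $X$ be a finitely supported random point of $\mathcal S$, and put $\rho_X=\mathbf EB(X)/b$. Starting from $X_0=X$, define

$$X_{i+1}=\pi\Big(\frac{X_i+X_i'}2\Big),\qquad d_i=X_{i+1}-\frac{X_i+X_i'}2,$$

where $X_i'$ is an independent copy of $X_i$. By (9) and convexity, $b\,\mathbf E\|d_i\|\le\mathbf EB(X_i)-\mathbf EB(X_{i+1})$. Therefore $\sum_{i<\nu}\mathbf E\|d_i\|\le\rho_X$. Applying (8) at each level gives

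$$|\mathbf E\chi(X_\nu)-\mathbf E\chi(X)|\le\sigma\rho_X+\nu\zeta. \tag{10}$$

Unroll the recursion as a binary tree. Then $X_\nu$ is the mean of $2^\nu$ independent copies of $X$ plus, for each $i<\nu$, a mean of copies of $d_i$. The first mean has variance at most $D^22^{-\nu}$. By (7),

$$\mathbf E\|X_\nu-\mathbf EX\|\le\varepsilon+\rho_X. \tag{11}$$

Apply the same construction independently to a second such random point $Y$. Taking $u'=u''$ in (8) shows that $\chi(X_\nu)-\chi(Y_\nu)\le\sigma\|X_\nu-Y_\nu\|+\zeta$. Together with (10) and (11), this yields

$$\mathbf E\chi(X)-\mathbf E\chi(Y)\le\sigma\|\mathbf EX-\mathbf EY\|+2\sigma(\rho_X+\rho_Y)+\zeta', \tag{12}$$

where $\zeta'=(2\nu+1)\zeta+2\sigma\varepsilon$.

For each pair $u,u'\in\mathcal S$, consider the following affine inequality in $e$:

$$\chi(u)-\chi(u')-\langle e,u-u'\rangle\le\frac{2\sigma}b\big(B(u)+B(u')\big)+\zeta'. \tag{13}$$

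Take any finite convex combination of these inequalities, and let $X$ and $Y$ have the two marginal distributions of its weights. By (12), the combination is satisfied by the $e$ that maximizes $\langle e,\mathbf EX-\mathbf EY\rangle$ over $\|e\|\le\sigma$. The minimax theorem then shows that every finite subfamily of (13) has a common solution in this ball. By compactness, so does the whole family. The pairs $(u,v)$ and $(v,u)$ give the result. ■

### A.2 Proof of Lemma 1

Fix an $\varepsilon$-net $\mathcal N\subset\mathcal S$ with $2^H$ points, and let

$$\mathcal D=\Big\{u-\frac{u'+u''}2\ \Big|\ u,u',u''\in\mathcal N\Big\},\qquad|\mathcal D|\le2^{3H}.$$

Call a vector $r$ *$\sigma$-flat* if $|\langle r,d\rangle|\le\sigma\|d\|$ for all $d\in\mathcal D$. Rounding three points of $\mathcal S$ to $\mathcal N$ moves $u-(u'+u'')/2$ by at most $2\varepsilon$. So if $r$ is $\sigma$-flat, then $\chi=\langle r,\cdot\rangle$ satisfies (8) with $\zeta=2\varepsilon(\sigma+\|r\|)$.

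Any vector $x$ becomes $\sigma$-flat after we subtract its projection onto the span of at most $\|x\|^2/\sigma^2$ suitable elements of $\mathcal D$. Indeed, while some $d$ violates flatness of the residual, append it to the list. It is linearly independent of the earlier elements, and it reduces the squared norm of the residual by more than $\sigma^2$.

Put $y_0=y$ and $\sigma_i=2^{-i}\delta$. For $i=0,\ldots,\nu-1$, use this procedure to write $y_i=p_i+r_i$, where $p_i$ is the projection and $r_i$ is $\sigma_i$-flat. Both parts have norm at most $\|y_i\|$. Let $y_{i+1}$ be the vector that Lemma 7 provides for $\langle r_i,\cdot\rangle$. Then $\|y_{i+1}\|\le\sigma_i$, and for all $u\in\mathcal S$,

$$|\langle r_i-y_{i+1},u-v\rangle|\le\frac{2\sigma_i}bB(u)+2(2\nu+1)\varepsilon(\sigma_i+\|y_i\|)+2\sigma_i\varepsilon. \tag{14}$$

By construction,

$$y=\sum_{i<\nu}p_i+\sum_{i<\nu}(r_i-y_{i+1})+y_\nu. \tag{15}$$

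The first list has at most $4G^2/\delta^2$ elements. Each later list has at most $\sigma_{i-1}^2/\sigma_i^2=4$. The total is at most $K=\lceil4G^2/\delta^2\rceil+4\nu=O(L^2/a^2)$.

Express each $p_i$ in the Gram–Schmidt basis of its list. Round its coordinates toward zero to multiples of $\delta\varepsilon/(KD)$, and let $\hat y$ be the sum of the rounded vectors. Then

$$\|\hat y\|\le\sum_{i<\nu}\|y_i\|\le\|y\|+2\delta,\qquad\Big\|\hat y-\sum_{i<\nu}p_i\Big\|\le\frac{\delta\varepsilon}D,\qquad\|y_\nu\|\le2^{1-\nu}\delta\le\frac{\delta\varepsilon}D .$$

Now sum (14) and use (15). Since $\|u-v\|\le2D$, $\sum_i\sigma_i\le2\delta$ and $\delta\le G/24$,

$$|\langle\hat y-y,u-v\rangle|\le\frac{4\delta}bB(u)+2(2\nu+1)\varepsilon(2G+4\delta)+8\delta\varepsilon\le\frac{B(u)}{2L}+10(\nu+1)G\varepsilon .$$

By (7), the last term is at most $230LG\varepsilon\le\eta$. This proves (3).

The vector $\hat y$ is determined by at most $K$ records. Each record contains a stage number, an element of $\mathcal D$, and a rounded coordinate in $[-2G,2G]$. It therefore takes $3H+O(\log(2T/a))$ bits. Let $\mathcal C$ be the set of all vectors with such a description. This set does not depend on the anchor, and it has the stated size. ■

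## Appendix B. Regret Analysis of the Compressed Method

Here we prove Theorem 2. Put $\theta_t=\mu_t/(2L)$, so that $q_t=1-\theta_t/A_t$. Define the objectives before and after compression:

$$F_t(w)=\langle s_{t-1}+g_t,w\rangle+A_t\Psi(w)+\frac{\beta_t}2\|w\|^2,$$

$$\hat F_t(w)=q_t\big(F_t(w)+\mu_t\langle\hat y_t-y_t,w\rangle\big)=\langle s_t,w\rangle+(A_{t+1}-1)\Psi(w)+\frac{q_t\beta_t}2\|w\|^2 .$$

We set $\hat F_0=0$ and $q_0\beta_0=0$.

### B.1 Bounding the Weights and Subgradients

**Lemma 8** *Algorithm 1 is well defined. For every $t\le T$, we have $\sum_{\tau\le t}\mu_\tau\le Lt$ and $A_t\ge t/2$. Moreover, $w_t$, $v_t$ and the minimizer of $\hat F_t$ all lie in $\mathcal S_{G+2b}$.*

**Proof** Since $\mu_t\le A_t$, we have $1/2\le q_t<1$. After round $t$, slot $i$ has positive weight exactly when the $i$-th binary digit of $t$ is one, and by induction its weight is at most $2^i$. Slot $j$ is thus empty before it is filled in Step 3. In the first $t$ rounds it is filled at most $t/2^j$ times, each time with weight at most $2^j$. Summing over the slots gives $\sum_{\tau\le t}\mu_\tau\le Lt$. From $A_1=1$ and $A_{t+1}=A_t-\theta_t+1$, we obtain $A_t\ge t/2$.

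We next show by induction on $t$ that every occupied slot satisfies

$$\|c_i\|\le G+2(i+1)\delta\le G+b. \tag{16}$$

Suppose $\|s\|\le(G+b)A_t$. At the minimizer $w$ of $\langle s,w\rangle+A_t\Psi(w)+\beta_t\|w\|^2/2$, the vector $-(s+\beta_tw)/A_t$ is a subgradient of $\Psi$. Its norm is at most $G+2b$, because $\beta_tD\le bt/2\le bA_t$.

By the induction hypothesis, this observation applies to $s_{t-1}$ and to $s_{t-1}+g_t$. It gives the claims for $w_t$ and $v_t$, and shows that $(v_t,\xi_t)$ is an anchor. The vector $y_t$ is a convex combination of $g_t$ and the codewords below slot $j$, so $\|y_t\|\le G+2j\delta\le2G$. Lemma 1 therefore applies, and the new codeword satisfies (16). Finally, the linear part of $\hat F_t/q_t$ is a combination of codewords with total weight $A_t$, so the observation also applies to its minimizer. ■

This proves part (b) of the theorem. Part (c) follows from Lemma 1, since the state consists of $L$ codewords.

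### B.2 Bounding the Regret

Fix $u\in\mathcal S$. For a function $F$, write $Z(F)=F(u)-\min F\ge0$. Let

$$r_t=\langle g_t,w_t-u\rangle+\Psi(w_t)-\Psi(u).$$

We first bound the effect of compression. Let $B_t$ be the gap function of $(v_t,\xi_t)$. Then

$$F_t(w)-F_t(v_t)=A_tB_t(w)+\frac{\beta_t}2\|w-v_t\|^2\ge A_tB_t(w).$$

By (3), every $w\in\mathcal S$ satisfies

$$\mu_t|\langle\hat y_t-y_t,w-v_t\rangle|\le(1-q_t)\big(F_t(w)-F_t(v_t)\big)+\mu_t\eta .$$

Consequently, for $w\in\mathcal S$,

$$-\mu_t\eta\le\hat F_t(w)-\hat F_t(v_t)\le q_t(2-q_t)\big(F_t(w)-F_t(v_t)\big)+\mu_t\eta .$$

Use the left inequality at the minimizer of $\hat F_t$, which lies in $\mathcal S$ by Lemma 8. Use the right inequality at $u$. Since $q_t(2-q_t)\le1$, we get

$$Z(\hat F_t)\le Z(F_t)+2\mu_t\eta. \tag{17}$$

Next we bound the effect of a new subgradient. Let $\gamma_t=\beta_t-q_{t-1}\beta_{t-1}\ge0$. The function

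$$F_t-\langle g_t,\cdot\rangle=\hat F_{t-1}+\Psi+\frac{\gamma_t}2\|\cdot\|^2$$

is $\beta_t$-strongly convex and is minimized at $w_t$. Hence

$$\min F_t\ge\min\hat F_{t-1}+\Psi(w_t)+\langle g_t,w_t\rangle-\frac{G^2}{2\beta_t}.$$

Subtracting this from $F_t(u)$ gives

$$Z(F_t)\le Z(\hat F_{t-1})-r_t+\frac{\gamma_tD^2}2+\frac{G^2}{2\beta_t}. \tag{18}$$

Summing (17) and (18), and using Lemma 8, we obtain

$$\sum_{\tau\le t}r_\tau\le\frac{D^2}2\Big(\beta_t+\sum_{\tau<t}\frac{\theta_\tau\beta_\tau}{A_\tau}\Big)+\sum_{\tau\le t}\frac{G^2}{2\beta_\tau}+2\eta Lt. \tag{19}$$

We bound the three terms in turn.

- The sum $\theta_1+\cdots+\theta_\tau$ is at most $\tau/2$ for every $\tau$. Summation by parts gives $\sum_{\tau\le t}\theta_\tau/\sqrt\tau\le\frac12\sum_{\tau\le t}1/\sqrt\tau\le\sqrt t$. Also $\beta_\tau/A_\tau\le2G/(D\sqrt\tau)$. The first term is therefore at most $\frac32GD\sqrt t$.
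- Since $1/\beta_\tau\le D/(G\sqrt\tau)+2D/(b\tau)$, the second term is at most $GD\sqrt t+3GD(1+\ln t)/a$.
- The third term equals $GDt/(2\sqrt T)$, which is at most $\frac12GD\sqrt t$.

This proves (4) for all $u\in\mathcal S$. The left-hand side of (4) is largest at a minimizer of $\langle t^{-1}\sum_{\tau\le t}g_\tau,u\rangle+\Psi(u)$. Such a point lies in $\mathcal S_G\subset\mathcal S$, so (4) holds throughout $\operatorname{dom}\Psi$. ■

## Appendix C. Convergence Analysis for Stochastic Learning

Here we prove Theorem 5. We accumulate each mini-batch in a random linear sketch, and use Lemma 7 to turn the sketch into a short input vector for Algorithm 1.

Run Algorithm 1 for $T$ rounds with $\tilde G=(1+a/2)G$ and $\tilde a=a/(2+a)$ in place of $G$ and $a$. Then $b=aG/6$, $\tilde G=G+3b$ and $\mathcal S=\mathcal S_{(1+a)G}$. Keep $\varepsilon,\nu,\mathcal N,\mathcal D$ from Appendix A, and let $[u]$ denote a fixed nearest point of $\mathcal N$ to $u$. Put

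$$\kappa=\frac{a}{24},\qquad\sigma=\frac{\kappa b}2=\frac{a^2G}{288},\qquad\eta'=\frac{GD}{\sqrt T}.$$

### C.1 Processing a Mini-Batch

Consider one round, condition on the past, and write $w=w_t$. Let $\xi$ be the shortest subgradient of $\Psi$ at $w$. By Lemma 8, $(w,\xi)$ is an anchor and $\|\xi\|\le\tilde G+2b\le2G$. Let $B$ be its gap function.

Query the oracle $N$ times at $w$, and let $\bar g$ be the mean of the answers. Let $R$ be a fresh matrix with $m$ rows and independent centered Gaussian entries of variance $1/m$. Define the event $\Omega$ by three conditions:

1. $\|\bar g\|\le G+b$.
2. $|\langle R\bar g,Rd\rangle-\langle\bar g,d\rangle|\le\sigma\|d\|$ for all $d\in\mathcal D$.
3. $\|Rp\|\le2\|p\|$ whenever $p$ is a point of $\mathcal N$ or one of the $N$ answers.

Hoeffding's inequality in Hilbert space (Pinelis, 1994) states that $\|\bar g-\varphi'(w)\|>b$ with probability at most $2\exp(-Nb^2/(2Q^2))$. For fixed vectors $p,p'$ and $0<\rho\le1$, the chi-square tail bound and polarization give

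$$\operatorname{Prob}\big(|\langle Rp,Rp'\rangle-\langle p,p'\rangle|>\rho\|p\|\|p'\|\big)\le4e^{-c\rho^2m},$$

where $c>0$ is absolute. The matrix $R$ is independent of the answers. By a union bound, we can choose

$$N=O\Big(1+\frac{\Lambda Q^2}{a^2G^2}\Big),\qquad m=O\big(a^{-4}(H+\Lambda)\big)$$

so that

$$\operatorname{Prob}(\Omega^c)\le\frac{G^2}{(G+Q)^2T}. \tag{20}$$

During the mini-batch, the algorithm adds $Rg/N$ to a running sum for each answer $g$. After each addition, it rounds the sum to a nearest point of a fixed $G\varepsilon/(DN)$-net of the ball of radius $3(G+Q)$ in $\mathbf R^m$. This takes $O(m\Lambda)$ bits. On $\Omega$, the sums stay inside that ball, and the final value $x$ satisfies $\|x-R\bar g\|\le G\varepsilon/D$.

At the end of the mini-batch, the algorithm takes the shortest $y$ such that

$$\|y\|\le G+2b,\qquad\big|\langle x,R([u]-[w])\rangle-\langle y,u-w\rangle\big|\le\kappa B(u)+\eta'\quad\forall u\in\mathcal S. \tag{21}$$

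If there is no such vector, it takes $y=0$.

On $\Omega$, a solution of (21) exists. By condition 2, the function $\chi(u)=\langle R\bar g,R[u]\rangle-\langle\bar g,[u]\rangle$ satisfies (8) with $\zeta=2\sigma\varepsilon$. Let $e$ be given by Lemma 7, and consider $y=\bar g+e$. Its norm is at most $G+b+\sigma\le G+2b$. The absolute value in (21) is at most

$$\kappa B(u)+4(\nu+1)\sigma\varepsilon+2\varepsilon\|\bar g\|+4D\|x-R\bar g\|\le\kappa B(u)+\eta',$$

where we used condition 3 and (7).

Finally, the algorithm passes

$$\tilde g=\frac{y+\kappa\xi}{1-\kappa}$$

to Algorithm 1. Since $\kappa=b/(4G)$, we always have $\|\tilde g\|\le(G+2b+2\kappa G)/(1-\kappa)\le\tilde G$. So Theorem 2 applies on every sample path.

### C.2 Bounding the Expected Error

Let $w^\star$ minimize $\phi$. Since $\varphi$ is $G$-Lipschitz, $w^\star\in\mathcal S_G\subset\mathcal S$. Put $\tilde r=\langle\tilde g,w-w^\star\rangle+\Psi(w)-\Psi(w^\star)$. The definition of $\tilde g$ gives

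$$(1-\kappa)\tilde r=V+\Psi(w)-\Psi(w^\star),\qquad V:=\langle y,w-w^\star\rangle+\kappa B(w^\star). \tag{22}$$

Compare $V$ with $U=\langle R\bar g,R([w]-[w^\star])\rangle$. On $\Omega$, (21) implies $V\ge U-\eta'-4G\varepsilon$. In all cases, $V\ge-2D\|y\|\ge-3GD$. Since $\mathbf E\,R^{\mathsf T}R=I$ and $\mathbf E\|Rp\|^4\le3\|p\|^4$,

$$\mathbf EU=\langle\varphi'(w),[w]-[w^\star]\rangle\ge\varphi(w)-\varphi(w^\star)-2G\varepsilon,\qquad\mathbf EU^2\le12(G+Q)^2D^2 .$$

By (20) and the Cauchy–Schwarz inequality, $\mathbf E\big[(|U|+3GD)\mathbf 1_{\Omega^c}\big]=O(GD/\sqrt T)$. Substituting into (22) gives

$$\phi(w)-\phi^\star\le(1-\kappa)\,\mathbf E\tilde r+O(GD/\sqrt T).$$

Take full expectations, average over the $T$ rounds, and apply (4) with $\tilde G$ and $\tilde a$. This yields

$$\frac1T\sum_{t=1}^T\mathbf E\,\phi(w_t)-\phi^\star=O\Big(\frac{GD}{a\sqrt T}\Big).$$

The algorithm stops at an independent, uniformly chosen round and returns that round's iterate. It uses at most $TN$ samples. Its memory is that of Algorithm 1 plus $O(m\Lambda)$ bits, which is within the stated bound. ■
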